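# Trans-Dimensional Time Reversal via a Gaussian Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short and complete proof of the time-reversal formula for the dimension-deleting jump diffusions of Campbell et al. The original proof assumes that the backward Kolmogorov equation has classical solutions. We show that this equation is not needed. On a short time window, Girsanov's theorem makes the forward increment Gaussian, and a Gaussian step is reversed by the fact that a divergence integrates to zero. The errors from disjoint windows are orthogonal and average out. The proof uses no partial differential equation and no smoothness of the transition semigroup. It allows locally bounded measurable drifts and, for the variance preserving process, every data distribution.

## 1 Introduction

Diffusion models generate data by simulating the time reversal of a noising process [1, 2]. For data such as molecules and videos, the size of the sample has to be generated too. Campbell et al. [3] achieve this with a noising process that deletes components at random times. Their main theorem [3, Proposition 1] identifies its reversal as a jump diffusion that follows the score and inserts components at an explicit rate. This reversal is what their model is trained to approximate.

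Their proof follows Haussmann and Pardoux [4]. It applies the generator to the product of a test function and the conditional expectation $H_u(X)=\mathbb E[h(X_t)\mid X_u=X]$. For this, $H$ must be differentiable once in time and twice in space, and it must solve the backward Kolmogorov equation. Justifying this use of $H$ is the hard part of the method. In [3] it is taken as Assumption 3, with a pointer to [4] for the case without jumps.

We give a proof in which $H$ only has to be bounded and measurable. Itô's formula reduces the theorem to one statement about the jumps and one about the Brownian integral. The first is a change of variables. The second follows from a one-line Gaussian identity, averaged over short time windows.

## 2 Background

In fixed dimension, the reversal of $\mathrm dx_t=b_t(x_t)\,\mathrm dt+g_t\,\mathrm dw_t$ has drift $b_t-g_t^2\nabla\log p_t$, where $p_t$ is the density of $x_t$ and time steps are negative [4, 5]. We do not use this result. Besides Itô's formula and the standard martingale inequalities, we use two facts.

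The first is Girsanov's theorem for bounded integrands [6, Theorem 3.5.1]. Let $w$ be an $(\mathcal F_r)$-Brownian motion, let $\theta$ be bounded and progressively measurable, and set
$$Z=\exp\Big(-\int_u^v\theta_r\cdot\mathrm dw_r-\frac12\int_u^v|\theta_r|^2\,\mathrm dr\Big).\tag{1}$$
Then $Z\cdot\mathbb P$ is a probability measure that agrees with $\mathbb P$ on $\mathcal F_u$. Under it, $w_r-w_u+\int_u^r\theta_q\,\mathrm dq$, for $r\in[u,v]$, is a Brownian motion independent of $\mathcal F_u$.

The second concerns a single Gaussian step. Let $x$ have a weakly differentiable density $p$, and let $\xi\sim\mathcal N(0,\sigma^2I)$ be independent of $x$, with density $\gamma$. For a compactly supported $C^1$ vector field $V$, put $S=\operatorname{div}V+V\cdot\nabla\log p$. We set $\nabla\log p=0$ where $p=0$. Since $\nabla p=0$ almost everywhere on that set, $pS=\operatorname{div}(pV)$. Also $\sigma^2\nabla_x\gamma(z-x)=(z-x)\gamma(z-x)$. Hence, for every bounded measurable $H$,
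$$\mathbb E\Big[H(x+\xi)\big(V(x)\cdot\xi+\sigma^2S(x)\big)\Big]=\sigma^2\int H(z)\int\operatorname{div}_x\big(p(x)V(x)\gamma(z-x)\big)\,\mathrm dx\,\mathrm dz=0.\tag{2}$$
This is a weighted form of the classical identities of Tweedie (see [7]) and Stam [8]. What matters for us is that no derivative falls on $H$.

## 3 Trans-Dimensional Time Reversal

A state $X=(n,x)$ has $n$ components in $\mathbb R^d$ and belongs to $\mathcal X=\bigcup_{n=1}^N\{n\}\times\mathbb R^{nd}$. Derivatives act on $x$, and $\int\mathrm dX$ means $\sum_n\int\mathrm dx$. The map $\mathrm{del}(X,i)$ removes component $i$, and $\mathrm{ins}(X,y,i)$ inserts $y\in\mathbb R^d$ at position $i$.

### 3.1 Forward Process

The forward process $(X_t)_{t\in[0,T]}$ is a càdlàg strong Markov process on $\mathcal X$ with a measurable transition function. Between jumps it follows
$$\mathrm dx_t=b_t(X_t)\,\mathrm dt+g_t\,\mathrm dw_t .$$
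It jumps from $X=(n,x)$ to $\mathrm{del}(X,i)$ with intensity $\lambda_t(n)K^{\rm del}(i|n)$. Here $K^{\rm del}(\cdot|n)$ is a probability vector and $\lambda_t(1)=0$.

**Assumption 1.** The drift $b$ is measurable and bounded on compact subsets of $[0,T]\times\mathcal X$. The rate $\lambda$ is measurable and bounded. The coefficient $g$ is bounded and has finitely many discontinuities. It is allowed to vanish.

### 3.2 Backward Process

Let $p_t$ be the density of $X_t$ on $\mathcal X$. The backward process keeps the diffusion coefficient $g_t$. Its drift, jump rate and insertion distribution are
$$\overleftarrow b^*_t(X)=b_t(X)-g_t^2\,\nabla\log p_t(X),\tag{3}$$
$$\overleftarrow\lambda^*_t(X)=\frac{\lambda_t(n+1)\sum_{i=1}^{n+1}K^{\rm del}(i|n+1)\int p_t(\mathrm{ins}(X,y,i))\,\mathrm dy}{p_t(X)},\tag{4}$$
$$A^*_t(y,i|X)\propto p_t(\mathrm{ins}(X,y,i))\,K^{\rm del}(i|n+1).\tag{5}$$
The rate is zero if $n=N$ or $p_t(X)=0$. Since time runs downwards, the associated generator is
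$$\mathcal R_tf=-\overleftarrow b^*_t\cdot\nabla f+\tfrac12g_t^2\Delta f+\mathcal J_tf,\tag{6}$$
where
$$\mathcal J_tf(X)=\overleftarrow\lambda^*_t(X)\sum_{i=1}^{n+1}\int A^*_t(y,i|X)\big(f(\mathrm{ins}(X,y,i))-f(X)\big)\,\mathrm dy .$$
Our second assumption says only that these expressions are defined and integrable.

**Assumption 2.** For $t>0$, the density $p_t$ exists and is weakly differentiable, and
$$\int_s^Tg_t^2\int_{|x|\le R}|\nabla p_t(X)|\,\mathrm dX\,\mathrm dt<\infty\qquad\text{for all }s>0,\ R<\infty.\tag{7}$$
For almost every $(t,X)$ with $p_t(X)=0$, the numerator in (4) is zero.

Write $\mathcal G_t=\sigma(X_r:t\le r\le T)$ for the history of the reversed process.

**Proposition 1.** *Under Assumptions 1 and 2, the time reversal of the forward process is a jump diffusion with drift (3), diffusion coefficient $g_t$, rate (4) and insertion distribution (5). That is, for all $f\in C_c^2(\mathcal X)$ and $0<s<t\le T$,*
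$$\mathbb E\Big[f(X_s)-f(X_t)-\int_s^t\mathcal R_uf(X_u)\,\mathrm du\ \Big|\ \mathcal G_t\Big]=0.\tag{8}$$
*If (7) also holds for $s=0$, then so does (8).*

The proof is in Appendix A. Equation (8) is the martingale problem for $\mathcal R$, which is also the precise meaning given to the theorem in [3, Proposition 4]. Appendix B shows that the hypotheses, block deletions and test functions of that formulation are covered. It also verifies both assumptions for the variance preserving process.

The formulas above correct two misprints in [3]. The factor $g_t^2$ is missing from Proposition 1 there, although it appears in their Section 2, and the score has the wrong sign in Proposition 4. To check this, take $N=1$, $b(x)=-\frac12\beta x$, $g^2=\beta$ and $p_t=\mathcal N(0,I)$. This process is reversible, so $\overleftarrow b^*$ must equal $\frac12\beta x$, as (3) gives.

### 3.3 Reversing the Noise

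Fix $s<t$ as in Proposition 1. For integrable random variables, write $U\equiv U'$ if $\mathbb E[U-U'\mid\mathcal G_t]=0$. Itô's formula splits $f(X_t)-f(X_s)$ into a time integral, a sum over jumps and a Brownian integral. The time integral already has the form required in (8). The next two lemmas put the other terms in that form.

**Lemma 1.** *For bounded measurable $f$, with $\tau$ ranging over the jump times,*
$$\sum_{s<\tau\le t}\big(f(X_\tau)-f(X_{\tau-})\big)\equiv-\int_s^t\mathcal J_uf(X_u)\,\mathrm du .$$

**Lemma 2.** *For a compactly supported $C^1$ vector field $V$ on $\mathcal X$, put $S_u=\operatorname{div}V+V\cdot\nabla\log p_u$. Then*
$$\int_s^tg_uV(X_u)\cdot\mathrm dw_u\equiv-\int_s^tg_u^2S_u(X_u)\,\mathrm du .$$

To see why Lemma 2 should hold, consider a window of length $\delta$. The future depends on this window only through its endpoint. If the increment were exactly Gaussian, (2) would therefore be a one-step version of the lemma. Jumps are too rare to affect this, and the weight (1) removes the drift.

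The weight changes each increment by about $\delta$, which is as large as the term we want to find. However, this change has conditional mean zero. Over $1/\delta$ windows the changes add up to only about $\sqrt\delta$.

## 4 Related Work

Known proofs of time reversal for diffusions use weak solutions of the Kolmogorov equations [4], Malliavin calculus [9], enlargement of filtrations [10], or relative entropy on path space [11, 12]. See [13] for a recent survey. Cattiaux et al. [12] also prove an abstract integration by parts formula by means of stochastic derivatives. Ren et al. [14] build on it to treat Feller processes under regularity assumptions on the densities.

The closest work is [3, Appendix A.2]. It contains the proof described in the introduction, and an informal derivation that quotes the diffusion case and the flux equation of Conforti and Léonard [15]. Once the Kolmogorov equation is granted, the generator computation is short. Our simplification is to remove the analytic theory on which that computation depends, and Appendix B locates the one step where it would enter.

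Several of our ingredients are borrowed. Lemma 1 is the flux equation of [15] and [3, Lemma 1], which we reprove. Reversing the driving noise goes back to [5, 10]. Föllmer [11] uses Girsanov's theorem to compare a diffusion with Brownian motion, on the whole interval and in both time directions. We need it only forwards, on a short window, with a bounded integrand. Averaging over sliding windows is familiar from the stochastic integrals of Russo and Vallois [16]. Our contribution is the derivation of Lemma 2 from (2) by local reweighting and orthogonality, which we have not found in the literature.

Finally, generator matching [17] constructs processes with prescribed one-time marginals. This suffices for sampling but is weaker than reversing paths. Recent related models include those of Rojas et al. [18] for variable-length data and Jutras-Dubé et al. [19] for hybrid state spaces.

## 5 Discussion

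We derived the trans-dimensional time-reversal formula from a change of variables and a Gaussian identity. The Kolmogorov assumption of [3] is unnecessary, and no continuity of the drift is used. As in [3], the diffusion coefficient does not depend on the state, and uniqueness for the backward martingale problem is not part of the statement. We have not revisited the training objective or the rate parameterization of [3, Propositions 2 and 3].

# Appendix

Section A contains the whole proof: the notation in A.1, the two lemmas in A.2 and A.3, and Proposition 1 in A.4. Section B, which the proof does not use, checks the assumptions and compares the statement with [3].

## A Proofs

### A.1 Notation and Setup

Let $(\mathcal F_u)$ be the forward filtration. We take $w$ in $\mathbb R^{Nd}$ and pad shorter vectors with zeros. A state with $n$ components uses the first $nd$ coordinates of $w$. Likewise, $X+\xi$ adds the first $nd$ coordinates of $\xi$ to $x$.

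Fix a $\mathcal G_t$-measurable $F$ with $|F|\le1$. To prove $U\equiv U'$, it suffices to show $\mathbb E[FU]=\mathbb E[FU']$ for every such $F$. The Markov property gives a measurable function $H$ with $|H|\le1$ such that, for every stopping time $\tau$,
$$\mathbb E[F\mid\mathcal F_\tau]=H_\tau(X_\tau)\quad\text{on }\{\tau\le t\}.\tag{9}$$

### A.2 Proof of Lemma 1

There are at most $N-1$ jumps. Apply (9) at each of them, and then the definition of the jump intensity. With $Y$ the state before the jump and $m$ its number of components,
$$\mathbb E\Big[F\sum_{s<\tau\le t}\big(f(X_{\tau-})-f(X_\tau)\big)\Big]=\int_s^t\!\!\int p_u(Y)\lambda_u(m)\sum_{i=1}^mK^{\rm del}(i|m)\,H_u(\mathrm{del}(Y,i))\big(f(Y)-f(\mathrm{del}(Y,i))\big)\,\mathrm dY\,\mathrm du .$$
In the $i$th term substitute $Y=\mathrm{ins}(X,y,i)$, so that $\mathrm dY=\mathrm dy\,\mathrm dX$. By (4), (5) and Assumption 2, almost everywhere
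$$p_u(Y)\,\lambda_u(m)\,K^{\rm del}(i|m)=p_u(X)\,\overleftarrow\lambda^*_u(X)\,A^*_u(y,i|X).$$
The integral therefore equals $\int_s^t\mathbb E[H_u(X_u)\,\mathcal J_uf(X_u)]\,\mathrm du$. By (9), this is $\mathbb E[F\int_s^t\mathcal J_uf(X_u)\,\mathrm du]$. All integrals converge absolutely because $f$, $H$ and $\lambda$ are bounded. ∎

### A.3 Proof of Lemma 2

Suppose first that $g$ is continuous and nonzero on $[s,t]$. Choose $R$ such that $V$ is supported in $\{|x|\le R\}$, and set
$$\theta_r=\mathbf 1\{|x_r|\le R+1\}\,b_r(X_r)/g_r,\qquad M_r=\int_s^rg_qV(X_q)\cdot\mathrm dw_q .$$
For a window $[u,v]\subset[s,t]$ with $v=u+\delta$, let $Z_u$ be the weight (1), and put
$$\xi_u=\int_u^vg_r(\mathrm dw_r+\theta_r\,\mathrm dr),\qquad\sigma_u^2=\int_u^vg_r^2\,\mathrm dr,\qquad U_u=Z_u\big(V(X_u)\cdot\xi_u+\sigma_u^2S_u(X_u)\big).$$
Since $\theta$ and $g$ are bounded, the usual moment bounds for stochastic integrals give, for each $k\ge1$,
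$$\mathbb E\big[|Z_u-1|^k+|\xi_u|^k\,\big|\,\mathcal F_u\big]\le C_k\,\delta^{k/2}.\tag{10}$$
Constants do not depend on $u$ or $\delta$. We study the average $\bar U=\frac1\delta\int_s^{t-\delta}U_u\,\mathrm du$ as $\delta\to0$.

**One window.** Under $Z_u\cdot\mathbb P$, the state $X_u$ has density $p_u$, and $\xi_u\sim\mathcal N(0,\sigma_u^2I)$ is independent of it. Applying (2) for each value of $n$ gives
$$\mathbb E[H_v(X_u+\xi_u)\,U_u]=0.\tag{11}$$

Let $B_u$ be the event that a jump occurs in $(u,v]$ or that $\sup_{r\in[u,v]}|\int_u^rg_q\,\mathrm dw_q|\ge\frac12$. The bound on $\lambda$ and Doob's inequality give $\mathbb P(B_u\mid\mathcal F_u)\le C\delta$.

Take $\delta$ so small that $\delta\sup|g\theta|<\frac12$. If $U_u\ne0$, then $|x_u|\le R$. If in addition $B_u$ fails, the path cannot reach radius $R+1$ during the window, so $X_v=X_u+\xi_u$. By (9), (11), the conditional Hölder inequality with exponents $4/3$ and $4$, and (10),
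$$|\mathbb E[FU_u]|=\big|\mathbb E\big[\big(H_v(X_v)-H_v(X_u+\xi_u)\big)U_u\big]\big|\le2\,\mathbb E\big[\mathbf 1_{B_u}|U_u|\big]\le C\delta^{5/4}\big(1+\mathbb E|S_u(X_u)|\big).$$
The last factor is integrable in $u$ by (7). Hence
$$\mathbb E[F\bar U]\to0.\tag{12}$$

**Averaging the windows.** Write
$$U_u=(M_v-M_u)+Z_u\sigma_u^2S_u(X_u)+e_u,$$
where $e_u=Z_uV(X_u)\cdot\xi_u-(M_v-M_u)$. We apply $\frac1\delta\int_s^{t-\delta}\mathrm du$ to each of the three terms.

The first gives $\frac1\delta\int_{t-\delta}^tM_r\,\mathrm dr-\frac1\delta\int_s^{s+\delta}M_r\,\mathrm dr$, which tends to $M_t$ in $L^2$. The second tends to $\int_s^tg_u^2S_u(X_u)\,\mathrm du$ in $L^1$, by (7), (10) and the uniform convergence $\sigma_u^2/\delta\to g_u^2$.

For the third, expand
$$e_u=(Z_u-1)V(X_u)\cdot\xi_u+V(X_u)\cdot\int_u^vg_r\theta_r\,\mathrm dr+\int_u^vg_r\big(V(X_u)-V(X_r)\big)\cdot\mathrm dw_r .$$
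The first two summands are $O(\delta)$ in $L^2$. By Itô's isometry and the right continuity of $X$, the quantity $\mathbb E[e_u^2]/\delta$ is therefore bounded and tends to zero for each $u$.

Moreover, $e_u$ is $\mathcal F_{u+\delta}$-measurable, and $\mathbb E[e_u\mid\mathcal F_u]=0$ because $\mathbb E[Z_u\xi_u\mid\mathcal F_u]=0$. Thus $\mathbb E[e_ue_{u'}]=0$ whenever $|u-u'|\ge\delta$. Using $2e_ue_{u'}\le e_u^2+e_{u'}^2$ for the remaining pairs,
$$\mathbb E\Big[\Big(\frac1\delta\int_s^{t-\delta}e_u\,\mathrm du\Big)^2\Big]\le\frac2\delta\int_s^{t-\delta}\mathbb E[e_u^2]\,\mathrm du\to0 .$$
So $\bar U\to M_t+\int_s^tg_u^2S_u(X_u)\,\mathrm du$ in $L^1$. Together with (12), this proves the lemma for such $g$.

**General $g$.** The set of times in $(s,t)$ at which $g$ is continuous and nonzero is open, and its complement contributes nothing to either integral. Write this set as a countable union of compact intervals $[s',t']$ with disjoint interiors. Apply the case above to each interval, note that $\mathcal G_t\subset\mathcal G_{t'}$, and sum. The sums converge in $L^1$ by Itô's isometry and (7). ∎

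### A.4 Proof of Proposition 1

Itô's formula gives
$$f(X_t)-f(X_s)=\int_s^t\big(b_u\cdot\nabla f+\tfrac12g_u^2\Delta f\big)(X_u)\,\mathrm du+\int_s^tg_u\nabla f(X_u)\cdot\mathrm dw_u+\sum_{s<\tau\le t}\big(f(X_\tau)-f(X_{\tau-})\big).$$
By Lemma 1, and Lemma 2 with $V=\nabla f$,
$$f(X_t)-f(X_s)\equiv\int_s^t\Big((b_u-g_u^2\nabla\log p_u)\cdot\nabla f-\tfrac12g_u^2\Delta f-\mathcal J_uf\Big)(X_u)\,\mathrm du=-\int_s^t\mathcal R_uf(X_u)\,\mathrm du .$$
This is (8). ∎

## B Scope of the Assumptions

**The variance preserving process.** Let $b_t(X)=-\frac12\beta_tx$ and $g_t^2=\beta_t$, with $\beta$ continuous and $\lambda$ bounded. Suppose that $\alpha_t=\exp(-\int_0^t\beta_r\,\mathrm dr)<1$ for $t>0$, and let $X_0$ have any law. Assumption 1 is immediate.

Given $X_0$ and the surviving indices, $x_t$ is Gaussian with covariance $(1-\alpha_t)I$. Hence $p_t$ is smooth and $\int|\nabla p_t|\,\mathrm dX\le\sqrt{Nd/(1-\alpha_t)}$. The substitution $z=\int_0^t\beta_r\,\mathrm dr$ shows that $\int_0^T\beta_t(1-\alpha_t)^{-1/2}\,\mathrm dt<\infty$. So (7) holds with $s=0$.

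Each $p_t(n,\cdot)$ is either positive everywhere or identically zero. In the second case,
$$0=\mathbb P(n_t=n)\ge e^{-T\sup\lambda}\int_0^t\lambda_r(n+1)\,\mathbb P(n_r=n+1)\,\mathrm dr .$$
The integrand is the integral over $x$ of the numerator in (4), so that numerator vanishes for almost every $(r,x)$ with $r\le t$. Assumption 2 follows, and Proposition 1 holds on all of $[0,T]$.

**The hypotheses of [3, Proposition 4].** That statement takes $g=1$ and constant rates. It starts from a Markov solution of the forward martingale problem. On an extended probability space, such a solution is a weak solution of the equation in Section 3.1 [20, Section III.2]. The statement assumes smooth densities. The rest of our Assumption 2 is implicit there, since the backward generator divides by $p_t$ and is integrated in time and expectation.

Its remaining hypothesis is that, for $F=h(X_t)$ with $h$ a test function, $H$ solves the backward Kolmogorov equation classically on $[0,t]$. Taking $h$ locally equal to a coordinate function and evaluating the equation at $u=t$ shows that the drift is continuous. So Assumption 1 holds. Optional stopping of the right-continuous martingale $H_u(X_u)$ gives (9) for these $F$. They suffice, because $\mathbb E[U\mid\mathcal G_t]=\mathbb E[U\mid X_t]$ for $\mathcal F_t$-measurable $U$.

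Under that hypothesis, the continuous martingale part of $H_u(X_u)$ is $\int g_u\nabla H_u(X_u)\cdot\mathrm dw_u$. Lemma 2 then reduces to
$$\mathbb E[FM_t]=\int_s^tg_u^2\int p_uV\cdot\nabla H_u\,\mathrm dX\,\mathrm du=-\int_s^tg_u^2\int H_u\operatorname{div}(p_uV)\,\mathrm dX\,\mathrm du,$$
which is the integration by parts of [3, 4]. Section A.3 reaches the same conclusion without differentiating $H$.

**Block deletions.** In [3, Appendix A.1], a state carries a mask $D\subset\{1,\dots,N\}$ of surviving components. A jump to $D'\subset D$ may remove several of them at once. Its rate $q(D,D')$ is the total weight of the dimension paths containing that step.

Sections A.3 and A.4 use only that the state space is a finite disjoint union of Euclidean spaces and that the jump rate is bounded. In Section A.2, let $y$ stand for the whole deleted block. The same substitution gives the backward intensity
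$$q(D,D')\,\frac{p_t(D,(x,y))}{p_t(D',x)}\,\mathrm dy,$$
which is the kernel of [3, Proposition 4].

**Test functions without compact support.** Let $f\in C^2$ be bounded, as the test functions of [3] are. Apply (8) to $f\chi_k$, where $0\le\chi_k\le1$ is a smooth cutoff equal to one on $\{|x|\le k\}$. Stop the right-continuous version of the reversed process when it leaves $\{|x|\le m\}$.

For $k>m$, the derivative terms before this time do not depend on $k$. The jump terms are dominated by $2\|f\|_\infty\overleftarrow\lambda^*_u(X_u)$, and $\mathbb E[\overleftarrow\lambda^*_u(X_u)]\le\sup\lambda$ by (4). The stopped martingales therefore converge in $L^1$ as $k\to\infty$. Letting $m\to\infty$ shows that $f$ yields a local martingale. By dominated convergence, (8) holds for $f$ whenever $\mathbb E\int_s^t|\mathcal R_uf(X_u)|\,\mathrm du<\infty$.
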